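\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathcal A}
\newcommand{\SP}{\mathcal S}
\newcommand{\orig}[1]{#1\textnormal{-}\mathcal A}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Exact Thresholds for the Strength of Multi-row Aggregation Cuts\\ for Sign-pattern Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a sign-pattern integer program (IP), each column of the constraint matrix is non-negative or non-positive. Dey, Iroume and Wang showed that for these IPs the \emph{original $k$-row closure} approximates the \emph{$k$-aggregation closure} within a factor of $2$ when $k=1$, and within no factor when $k=2$ and there are four constraints. They left the case of three constraints open. We settle the question for all values of the parameters. For $k\ge2$ and IPs with $m$ constraints, $p\ge1$ non-negative columns and $q\ge1$ non-positive columns, an approximation factor independent of the coefficients exists if and only if
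\[
k\ \ge\ \min\{\,m,\ p\,2^q,\ (p+1)2^q-p-q\,\},
\]
and then $p+1$ is such a factor. We also show that the $k$-aggregation closure approximates the higher aggregation closures if and only if $k\ge\min\{m,2^q\}$. Finally, for every $k$ there are instances with $k+1$ constraints on which cuts from two aggregated rows are arbitrarily stronger than all cuts from $k$ original rows.
\end{abstract}

\section{Introduction}

In \cite{DIW}, Dey, Iroume and Wang compared two ways of generating multi-row cuts for an integer program (IP). One may select $k$ constraints of the formulation and take the inequalities valid for their non-negative integer solutions. Doing so for every selection gives the \emph{original $k$-row closure}. One may instead start from $k$ non-negative combinations of the constraints, which gives the \emph{$k$-aggregation closure}. Solvers look for good combinations heuristically \cite{MW}, so it is useful to know when the first closure is already close to the second.

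For packing and covering IPs, the results of Bodur et al.\ \cite{BDDMP} show that the two closures differ by a factor that depends only on $k$. Later work on these two classes established that the aggregation closures are polyhedra \cite{DGLZ,PPP,Zhu}. The paper \cite{DIW} treats \emph{sign-pattern IPs}, in which no variable has coefficients of both signs, so that aggregation never cancels a variable. It proves that the factor is $2$ for $k=1$. It also proves that two aggregated rows can be arbitrarily stronger than one aggregated row and, if there are at least four constraints, than two original rows. The case of three constraints is marked as open in \cite[Table 1]{DIW}. We are not aware of later results on that case or on $k\ge3$.

The examples in \cite{DIW} do not tell us what separates the sign-pattern IPs that behave like packing IPs from those that do not. We show that there is a sharp threshold, determined by the number $p$ of non-negative columns and the number $q$ of non-positive columns. It is
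\begin{equation}\label{eq:h}
h(p,q):=\min\{p2^q,\ (p+1)2^q-p-q\}=p2^q-\max\{0,\ p+q-2^q\}.
\end{equation}
If $k\ge h(p,q)$, then $k$ original rows approximate even the integer hull within a factor of $p+1$. If $2\le k<h(p,q)$, then they do not approximate $k$ aggregated rows within any factor, already for IPs with $k+1$ constraints. When aggregation closures are compared with each other, the threshold is $2^q$.

These thresholds come from Helly-type properties of the relaxation in which only the $q$ variables with non-positive columns are integer, and we borrow several ideas from that area. The basic tool is the theorem of Doignon, Bell and Scarf \cite{Doi,Bell,Scarf}. Its mixed-integer version \cite{Hof,AW} implies that every valid inequality for the relaxation follows from fewer than $(p+1)2^q$ constraints. For $q=1$, the work of Andersen, Cornu\'ejols and Li \cite{ACL} on split cuts shows that $p+1$ constraints suffice for a facet, and their reduction to basic subsystems is known to fail for more general disjunctions \cite{Joerg,DGM}. J\"org \cite{Joerg} showed that disjunctions with $2^q$ terms give the mixed-integer hull, and used a cross-polytope around the unit cube to show that this many are needed. Our proof of the threshold $2^q$ adapts these two arguments to aggregations. The main new ingredients are the exact count \eqref{eq:h} for facets and sign-pattern constructions for every $k$ below it.

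Section~\ref{sec:def} fixes the notation and states the theorems, and Section~\ref{sec:proofs} proves them.

\section{Definitions and statement of results}\label{sec:def}

\subsection{Definitions}

We write $[n]=\{1,\dots,n\}$. The unit vectors are $e_1,e_2,\dots$ and $\one$ is the all-ones vector. For a vector $u$, the sum of its entries is $\sigma(u)$, and $u(T):=\sum_{i\in T}u_i$. Multipliers and objective vectors are row vectors.

For a polyhedron $Q$, let $Q^I$ be the closed convex hull of its integer points. Taking the closure changes nothing if $Q$ is rational \cite{Meyer}. We take it because multipliers may be irrational, and the convention matters only for the factor $\ell+1$ in Theorem~\ref{thm:agg}.

\subsubsection{Sign-pattern IPs}

\begin{definition}[\cite{DIW}]
A \emph{sign-pattern polyhedron} is a set, together with its description,
\[
P=\{(x,y)\in\R^p_+\times\R^q_+ \mid Ax-By\le b\},
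\]
where $A\in\R_+^{m\times p}$, $B\in\R_+^{m\times q}$, $b\in\R^m_+$, and $A_{ij}\le b_i$ for all $i\in[m]$, $j\in[p]$. We denote by $\SP(m,p,q)$ the class of such polyhedra with rational data.
\end{definition}

We set $n:=p+q$ and assume throughout that $m,p,q\ge1$. (The case $p=0$ is trivial, and $q=0$ is the packing case.) The words \emph{row} and \emph{constraint} refer to the $m$ inequalities $Ax-By\le b$ and never to the non-negativity bounds.

\subsubsection{Closures}

For $\lambda^1,\dots,\lambda^k\in\R^m_+$, let
\[
P(\lambda^1,\dots,\lambda^k):=\{(x,y)\ge0\mid \lambda^i(Ax-By)\le\lambda^ib\ \ \forall i\in[k]\}.
\]
This is a sign-pattern polyhedron with $k$ rows.

\begin{definition}[\cite{BDDMP,DIW}]
The \emph{$k$-aggregation closure} and the \emph{original $k$-row closure} of $P$ are
\[
\A_k(P):=\bigcap_{\lambda^1,\dots,\lambda^k\in\R^m_+}P(\lambda^1,\dots,\lambda^k)^I,
\qquad
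\orig{k}(P):=\bigcap_{i_1,\dots,i_k\in[m]}P(e_{i_1},\dots,e_{i_k})^I .
\]
\end{definition}

Both sets shrink as $k$ grows. We have $P^I\subseteq\A_k(P)\subseteq\orig{k}(P)$, with equality throughout if $k\ge m$.

\begin{definition}
Let $\mathcal C$ and $\mathcal C'$ be two of these closures. We say that $\mathcal C$ \emph{approximates} $\mathcal C'$ on $\SP(m,p,q)$ if there is a finite $\alpha\ge1$ such that $\mathcal C(P)\subseteq\alpha\,\mathcal C'(P)$ for all $P\in\SP(m,p,q)$. Otherwise $\mathcal C$ is an \emph{arbitrarily bad approximation} of $\mathcal C'$ on $\SP(m,p,q)$.
\end{definition}

\begin{remark}\label{rem:pad}
To prove that an approximation is arbitrarily bad, we give polyhedra $P_M$ and linear objectives that are at most a constant on $\mathcal C'(P_M)$ and take values tending to infinity with $M$ on $\mathcal C(P_M)$. Repeating a row changes neither closure, and adding a zero column replaces each closure by its product with $\R_+$. Hence a negative result remains true when $m$, $p$ or $q$ is increased.
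\end{remark}

\subsection{Statement of results}

Our main result decides when $k$ original rows can replace $k$ aggregated rows. For $k=1$ they always can, up to a factor of $2$ \cite[Theorem 1]{DIW}.

\begin{theorem}\label{thm:main}
Let $k\ge2$. Then $\orig{k}$ approximates $\A_k$ on $\SP(m,p,q)$ if and only if $k\ge\min\{m,h(p,q)\}$. In that case every $P\in\SP(m,p,q)$ satisfies
\[
\orig{k}(P)\subseteq(p+1)P^I\subseteq(p+1)\A_k(P).
\]
\end{theorem}

For example, $h(p,1)=p+1$, $h(1,q)=2^q$, and $h(p,2)=3p+2$ for $p\ge2$. Thus $\orig{2}$ is an arbitrarily bad approximation of $\A_2$ exactly when there are at least three constraints and at least three variables. The example in \cite[Theorem 3]{DIW} has four of each.

\begin{remark}
The open case of \cite{DIW} can be checked directly. For an integer $M\ge1$, maximize $x_1+x_2-My$ subject to
\[
x_1-My\le1,\qquad x_2-My\le1,\qquad x_1+x_2\le M.
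\]
The point $(\frac M2,\frac M2,\frac12)$ has value $\frac M2$. It lies in $\orig{2}(P)$, being the midpoint of $(0,0,0)$ and $(M,M,1)$, of $(0,M,0)$ and $(M,0,1)$, and of $(M,0,0)$ and $(0,M,1)$. The sum of the first two rows bounds the objective by $2$ when $y=0$, and the third row bounds it by $0$ when $y\ge1$. So the objective is at most $2$ on $\A_2(P)$.
\end{remark}

The second result compares the aggregation closures with each other. Its negative part for $k=1$ and $\ell=2$ is in \cite[Theorem 2]{DIW}.

\begin{theorem}\label{thm:agg}
Let $\ell>k\ge1$. Then $\A_k$ approximates $\A_\ell$ on $\SP(m,p,q)$ if and only if $k\ge\min\{m,2^q\}$. In that case every $P\in\SP(m,p,q)$ satisfies
\[
\A_k(P)\subseteq(\min\{p,\ell\}+1)\,\A_\ell(P).
\]
\end{theorem}

So each of the steps $\A_1\supseteq\A_2\supseteq\dots\supseteq\A_{2^q}$ can gain an unbounded factor, while all later steps together gain at most $p+1$.

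The last result concerns the number of original rows needed to match a given number $\ell$ of aggregated rows.

\begin{theorem}\label{thm:mixed}
Let $k\ge1$ and $\ell\ge2$.
\begin{enumerate}
\item If $\ell\ge2^q$, then $\orig{k}$ approximates $\A_\ell$ on $\SP(m,p,q)$ if and only if $k\ge\min\{m,h(p,q)\}$.
\item If $\ell\le2^q$ and $k\le(\ell-1)(n-\lceil\log_2\ell\rceil)<m$, then $\orig{k}$ is an arbitrarily bad approximation of $\A_\ell$ on $\SP(m,p,q)$.
\item If $k\ge\ell n$, then $\orig{k}(P)\subseteq\A_\ell(P)$ for every $P\in\SP(m,p,q)$.
\end{enumerate}
\end{theorem}

Taking $\ell=2$ in part 2 shows that, for every $k$, two aggregated rows can be arbitrarily stronger than $k$ original rows on IPs with $k+1$ constraints and $k+1$ variables. Part 3 is a standard Carath\'eodory argument. We include it because it shows that the bound in part 2 is asymptotically tight when $\ell\to\infty$ and $\log\ell=o(n)$. We do not determine the exact threshold for $\ell<2^q$, and we do not claim that the finite factors above are best possible. Table~\ref{tab} summarizes the results.

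\begin{table}[ht]
\centering
\caption{When the first closure approximates the second on $\SP(m,p,q)$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Closures & Shown in \cite{DIW} & This paper\\
\hline
$\orig{1}$, $\A_1$ & always & \\
$\orig{k}$, $\A_k$ \ ($k\ge2$) & not if $k=2$, $m\ge4$, $q\ge3$ & iff $k\ge\min\{m,h(p,q)\}$\\
$\A_k$, $\A_\ell$ \ ($\ell>k$) & not if $k=1$, $m\ge2$ & iff $k\ge\min\{m,2^q\}$\\
$\orig{k}$, $\A_2$ & not if $k=2$, $m\ge4$, $q\ge3$ & for all $p,q$ iff $k\ge m$\\
\hline
\end{tabular}
\end{table}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We begin with the positive part. For a sign-pattern polyhedron $Q$, let $Q^{MI}$ be the closed convex hull of $Q\cap(\R^p\times\Z^q)$. Once $y$ is fixed we have a packing problem, so the rounding argument of \cite[Proposition 6]{BDDMP} applies.

\begin{proposition}\label{prop:round}
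Let $Q$ be a sign-pattern polyhedron with $m$ rows and real data, and let $r=\min\{p,m\}$. Then $Q^{MI}\subseteq(r+1)Q^I$.
\end{proposition}

\begin{proof}
Fix $y\in\Z^q_+$ and let $X=\{x\ge0\mid Ax\le b+By\}$. It suffices to show that $X\times\{y\}\subseteq(r+1)Q^I$. The recession cone of $X$ is generated by the vectors $e_j$ for which column $j$ of $A$ is zero, and each such $(e_j,0)$ is a recession direction of $Q^I$. So we need only consider a vertex $x$ of $X$. It has at most $r$ non-zero entries, and
\[
(x,y)=(\lfloor x\rfloor,y)+\sum_{j\in[p]}(x_j-\lfloor x_j\rfloor)\,(e_j,0).
\]
The points $(\lfloor x\rfloor,y)$ and $(e_j,0)$ are integer points of $Q$, and their coefficients sum to at most $r+1$. Since $0\in Q^I$, the claim follows.
\end{proof}

Call a finite family of affine functions on $\R^q$ a \emph{cover} if at each $y\in\Z^q_+$ at least one of them is non-positive. A cover is \emph{minimal} if no proper subfamily is a cover. Doignon's theorem \cite{Doi} states that if finitely many convex sets in $\R^q$ have no common integer point, then some $2^q$ or fewer of them have none. We also need to understand the extremal case, for which we use the parity argument of \cite{Bell,Scarf}.

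\begin{proposition}\label{prop:cover}
Let $g_1,\dots,g_t$ be a minimal cover. Then $t\le2^q$. If $t=2^q$ and the functions are rational, then there are $w_1,\dots,w_t\in\Z^q_+$ such that $g_j(w_j)\le0$ for all $j$ and
\[
\{y\in\Z^q_+\mid g_i(y)\ge0\ \ \forall i\in[t]\}\subseteq\{w_1,\dots,w_t\}.
\]
\end{proposition}

\begin{proof}
The first claim is Doignon's theorem for the sets $\{y\in\R^q_+\mid g_j(y)>0\}$.

For the second, scale the functions to have integer coefficients and set $\bar g_j:=g_j$. For $j=1,\dots,t$ in turn, do the following. Consider the points of $\Z^q_+$ at which $\bar g_i>0$ for all $i\ne j$. Such points exist by minimality, since the functions only ever increase. On these points $\bar g_j$ takes non-positive integer values. Let $w_j$ be one that maximizes $\bar g_j$, and replace $\bar g_j$ by $\bar g_j-\bar g_j(w_j)$. The family remains a cover. At the end we have $\bar g_j\ge g_j$, $\bar g_j(w_j)=0$, and $\bar g_i(w_j)>0$ for $i\ne j$. In particular $g_j(w_j)\le0$.

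Say that $z\in\Z^q_+$ has \emph{type $j$} if $\bar g_j(z)\ge0$ and $\bar g_i(z)>0$ for all $i\ne j$. Points of different types are not congruent modulo $2$, since all the $\bar g_i$ are positive at their midpoint. Hence $w_1,\dots,w_t$ represent all $2^q$ residue classes, and every point of type $j$ is congruent to $w_j$.

Now let $y\in\Z^q_+$ satisfy $g_i(y)\ge0$ for all $i$, and let $j$ be such that $y\equiv w_j \pmod 2$. If $y\ne w_j$, write $y-w_j=sv$ with $v$ a primitive integer vector and $s\ge2$. The point $w_j+v$ lies strictly between $w_j$ and $y$, so it has type $j$. But it is not congruent to $w_j$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:helly}
Let $Q$ be a sign-pattern polyhedron.
\begin{enumerate}
\item If $k\ge2^q$, then $\A_k(Q)\subseteq Q^{MI}$.
\item If $k\ge h(p,q)$ and the data are rational, then $\orig{k}(Q)\subseteq Q^{MI}$.
\end{enumerate}
\end{proposition}

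\begin{proof}
Let $cx-dy\le\delta$ be valid for $Q^{MI}$. For each $y\in\Z^q_+$, the linear program $\max\{cx\mid Ax\le b+By,\ x\ge0\}$ is feasible and has value at most $dy+\delta$. By duality, its value equals $\lambda(b+By)$ for some vertex $\lambda$ of $\Lambda:=\{\lambda\ge0\mid\lambda A\ge c\}$. Hence the functions $y\mapsto\lambda(b+By)-dy-\delta$, with $\lambda$ ranging over the vertices of $\Lambda$, form a cover. Choose a minimal subcover $g_1,\dots,g_t$, with vertices $\lambda^1,\dots,\lambda^t$. By Proposition~\ref{prop:cover}, $t\le2^q$. Every $(x,y)\in Q(\lambda^1,\dots,\lambda^t)$ satisfies
\begin{equation}\label{eq:chain}
cx-dy-\delta\ \le\ \lambda^jAx-dy-\delta\ \le\ g_j(y)\qquad\forall j\in[t].
\end{equation}
So the inequality is valid for $Q(\lambda^1,\dots,\lambda^t)^I$. Since $Q^{MI}$ is closed and convex, part 1 follows.

Now let the data be rational. By Meyer's theorem \cite{Meyer}, the convex hull of $Q\cap(\R^p\times\Z^q)$ is a rational polyhedron, and so it equals $Q^{MI}$. It is full-dimensional, as it contains the origin and all unit vectors. We may therefore assume that $cx-dy\le\delta$ is rational and defines a facet. Let $s_j$ be the size of the support of $\lambda^j$. The inequality holds for all non-negative integer solutions of the rows in the union of these supports, so it suffices to prove that $\sum_js_j\le h(p,q)$.

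The rows of $A$ in the support of $\lambda^j$ are linearly independent. Otherwise there would be a vector $\mu\ne0$ supported on them with $\mu A=0$, and $\lambda^j\pm\varepsilon\mu\in\Lambda$ for small $\varepsilon>0$. Thus $s_j\le p$. If $t<2^q$, then $\sum_js_j\le p2^q-p\le h(p,q)$ and we are done.

Suppose that $t=2^q$, and take $w_1,\dots,w_t$ from Proposition~\ref{prop:cover}. The facet contains $p+q$ affinely independent points of $Q\cap(\R^p\times\Z^q)$. Let $(x,y)$ be one of them. By \eqref{eq:chain}, $g_i(y)\ge0$ for all $i$, so $y=w_j$ for some $j$. Since $g_j(w_j)\le0$, both inequalities in \eqref{eq:chain} are tight for this $j$. Hence every row in the support of $\lambda^j$ is tight at $(x,w_j)$, which confines $x$ to an affine subspace of dimension $p-s_j$ depending only on $j$. So at most $p-s_j+1$ of the $p+q$ points have $y=w_j$. Summing over $j$ gives
\[
p+q\le(p+1)2^q-\sum_js_j .
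\]
Together with $\sum_js_j\le p2^q$, this yields $\sum_js_j\le h(p,q)$.
\end{proof}

We turn to the negative part. It is convenient to work with systems in which $y$ may have coefficients of either sign, and to restore the sign pattern afterwards by a shear.

\begin{definition}
A \emph{template} is a rational system $A\xi\le G(y)$ in the variables $(\xi,y)\in\R^p\times\R^q$, where $A$ is non-negative and has no zero row, $G$ is affine, and $G(0)\ge0$. A point $(\xi,y)\in\Z^p\times\Z^q_+$ is \emph{admissible} if $y\ne0$ or $\xi\ge0$. The template is \emph{$\ell$-critical} if the following hold.
\begin{itemize}
\item[(C1)] There are $\ell$ non-negative combinations of the rows such that $\sigma(\xi)\le0$ for all $(\xi,y)\in\R^p\times\Z^q_+$ that satisfy them.
\item[(C2)] There is a point $(\xi^*,y^*)$ with $\sigma(\xi^*)>0$ that, for every row, is a convex combination of admissible points satisfying all the other rows.
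\end{itemize}
\end{definition}

\begin{proposition}\label{prop:template}
If there is an $\ell$-critical template on $\R^p\times\R^q$ with $k+1$ rows, then $\orig{k}$ is an arbitrarily bad approximation of $\A_\ell$ on $\SP(k+1,p,q)$.
\end{proposition}

\begin{proof}
Fix a positive integer $L$ so large that all coefficients of $y$ in $G(y)+L\sigma(y)A\one$ are non-negative, and that $\xi+L\sigma(y)\one\ge0$ for the finitely many admissible points used in (C2). For a positive integer $M$, consider the affine bijection
\[
\Phi(\xi,y):=\bigl(\one+M(\xi+L\sigma(y)\one),\ y\bigr).
\]
It carries the rows of the template to the rows of
\[
P_M:=\bigl\{(x,y)\ge0\ \big|\ Ax\le A\one+M\bigl(G(y)+L\sigma(y)A\one\bigr)\bigr\}.
\]
The constant term on the right is $A\one+MG(0)\ge A\one$, so $P_M\in\SP(k+1,p,q)$.

The objective $\sigma(x)-MLp\,\sigma(y)$ takes the value $p+M\sigma(\xi)$ at $\Phi(\xi,y)$. By (C1), it is at most $p$ on $\A_\ell(P_M)$. The map $\Phi$ sends the admissible points used in (C2) to non-negative integer points, so $\Phi(\xi^*,y^*)\in\orig{k}(P_M)$. The value of this point is $p+M\sigma(\xi^*)$, which tends to infinity with $M$.
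\end{proof}

To verify (C2) we will twice use the familiar fact that finitely many pyramids on the same side of a common base overlap above that base (compare \cite[Lemma 3]{Joerg}). Let $H$ be the hyperplane $\{(\xi,y)\mid\sigma(\xi)=0\}$. A \emph{witness} for a row is an admissible point with $\sigma(\xi)>0$ that satisfies all the other rows.

\begin{observation}\label{obs:span}
Suppose that the admissible solutions of a template that lie in $H$ affinely span $H$, and that every row has a witness. Then \textnormal{(C2)} holds.
\end{observation}

\begin{proof}
Choose $n$ affinely independent admissible solutions in $H$, and let $z$ be their barycenter. Together with the witness of any row, they form a full-dimensional simplex that contains all points close enough to $z$ with $\sigma(\xi)\ge0$. Take $(\xi^*,y^*)=z+\varepsilon(e_1,0)$ with $\varepsilon>0$ small.
\end{proof}

All our constructions use the following covers. A \emph{subcube} $C$ of $\{0,1\}^r$ is obtained by fixing the coordinates in a set $I_0$ to $0$ and those in a disjoint set $I_1$ to $1$. Its \emph{distance function} is the affine function $\sum_{i\in I_0}y_i+\sum_{i\in I_1}(1-y_i)$ on $\R^r$.

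\begin{observation}\label{obs:cube}
For every $t\in[2^r]$, the cube $\{0,1\}^r$ can be partitioned into $t$ subcubes $C_1,\dots,C_t$. For any such partition, the distance functions $g_1,\dots,g_t$ form a cover. Moreover, $g_j=0$ on $C_j$ and $g_j\ge1$ on $\{0,1\}^r\setminus C_j$.
\end{observation}

\begin{proof}
Start from the whole cube and split a part into two halves $t-1$ times. For $y\in\Z^r_+$, if $C_j$ contains the point $(\min\{y_i,1\})_{i\in[r]}$, then $g_j(y)\le0$. The last statement is immediate.
\end{proof}

\begin{proposition}\label{prop:small}
If $2\le k<2^q$, then there is a $k$-critical template on $\R\times\R^q$ with $k+1$ rows.
\end{proposition}

\begin{proof}
Partition $\{0,1\}^q$ into subcubes $C_1,\dots,C_k$. Since $2\le k<2^q$, some part has both a free and a fixed coordinate. After renumbering the parts and permuting and complementing coordinates, we may assume that the first coordinate is free in $C_k$ and that $0\notin C_k$. With the distance functions $g_j$, consider
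\[
\xi\le3g_j(y)\quad(j\in[k-1]),\qquad \xi\le3g_k(y)+(2y_1-1),\qquad \xi\le3g_k(y)-(2y_1-1).
\]
This is a template, because $g_k(0)\ge1$. Averaging the last two rows leaves the $k$ inequalities $\xi\le3g_j(y)$, $j\in[k]$, so (C1) holds by Observation~\ref{obs:cube}.

At a point of $C_j$ with $j<k$, row $j$ has right-hand side $0$ and all other rows have right-hand side at least $2$. At a point of $C_k$, the last two rows have right-hand sides $-1$ and $1$, and all other rows have right-hand side at least $3$. Both orders of $-1$ and $1$ occur on $C_k$.

We verify (C2) for the point $(\frac12,\frac12\one)$ by writing it as a midpoint. Let $\bar v:=\one-v$. If the omitted row is one of the last two, choose $v\in C_k$ at which its right-hand side is $-1$. Then $\bar v\notin C_k$, and we use $(1,v)$ and $(0,\bar v)$. If the omitted row is $j<k$, choose any $v\in C_j$. We use $(1,v)$ and $(0,\bar v)$ if $\bar v\notin C_k$, and we use $(2,v)$ and $(-1,\bar v)$ if $\bar v\in C_k$. In each case both points satisfy the remaining rows. They are admissible because $0\notin C_k$.
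\end{proof}

The next construction mirrors the count in Proposition~\ref{prop:helly}. Each vertex of the cube gets up to $p$ rows. To span $H$ we need $p-1$ directions in the $\xi$-space. Up to $2^q-q-1$ of them come from shifting right-hand sides, and each further direction costs one row.

\begin{proposition}\label{prop:large}
If $p+2^q-1\le m\le h(p,q)$, then there is a $2^q$-critical template on $\R^p\times\R^q$ with $m$ rows.
\end{proposition}

\begin{proof}
Let $D:=p2^q-m$. The hypothesis says that
\[
\max\{0,\ p+q-2^q\}\le D\le(p-1)(2^q-1).
\]
Choose sets $E_v\subseteq[p-1]$, for $v\in\{0,1\}^q$, with $E_0=\emptyset$, $\sum_v|E_v|=D$ and $|\bigcup_vE_v|=\min\{D,p-1\}$. This can be done by filling the sets with $v\ne0$ one after another. The number of indices $i\in[p-1]$ that lie in no $E_v$ is $\max\{0,p-1-D\}\le2^q-q-1$. We can therefore assign these indices to distinct vectors $v\in\{0,1\}^q$ with $\sigma(v)\ge2$. Put $f_i:=e_i-e_{i+1}\in\Z^p$. Let $u_v:=f_i$ if $i$ is assigned to $v$, and $u_v:=0$ if no index is assigned to $v$.

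Let $\pi_v$ be the partition of $[p]$ into intervals in which $i$ and $i+1$ share a part exactly when $i\in E_v$. It has $p-|E_v|$ parts. Let $g_v$ be the distance function of $\{v\}$, and consider
\begin{equation}\label{eq:blocks}
\xi(T)\le u_v(T)+3g_v(y)\qquad\forall v\in\{0,1\}^q,\ T\in\pi_v .
\end{equation}
There are $p2^q-D=m$ rows. We call those with a given $v$ \emph{group $v$}. At $y=v$, all rows outside group $v$ have right-hand side at least $2$. Since also $u_0=0$, the system is a template. The sum of the rows of group $v$ is $\sigma(\xi)\le3|\pi_v|\,g_v(y)$, so these $2^q$ sums give (C1).

For $v\in\{0,1\}^q$, consider the points
\[
(u_v,v),\qquad(u_v+f_i,v)\quad(i\in E_v),\qquad(u_v+e_i,v)\quad(i\in[p]).
\]
They are admissible, because $u_0=0$ and $E_0=\emptyset$. Each has $\xi(T)\le2$ for all $T\subseteq[p]$, so each satisfies all rows outside group $v$. For $T\in\pi_v$ and $i\in T$, the point $(u_v+e_i,v)$ satisfies the other rows of group $v$, and so it is a witness for the row $(v,T)$.

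The points of the first two kinds lie in $H$ and satisfy the rows of group $v$ with equality. They include $(0,0)$ and $(0,e_1),\dots,(0,e_q)$, so their affine hull is a linear space containing $\{0\}\times\R^q$. It contains $(f_i,0)$ for every $i\in[p-1]$, since for some $v$ we have $i\in E_v$ or $u_v=f_i$. Hence it equals $H$, and Observation~\ref{obs:span} gives (C2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $k\ge m$, both closures equal $P^I$, which is contained in $(p+1)P^I$ since $0\in P^I$. If $k\ge h(p,q)$, then Propositions~\ref{prop:helly} and~\ref{prop:round} give
\[
\orig{k}(P)\subseteq P^{MI}\subseteq(p+1)P^I\subseteq(p+1)\A_k(P).
\]

Now let $k<\min\{m,h(p,q)\}$. By Remark~\ref{rem:pad} we may take $m=k+1$, and we may use fewer than $p$ non-negative columns. If $k<2^q$, the result follows from Propositions~\ref{prop:small} and~\ref{prop:template}.

If $k\ge2^q$, let $p':=\min\{p,\ m-2^q+1\}$. We claim that $p'+2^q-1\le m\le h(p',q)$. This is clear if $p'=p$. Otherwise $m=p'+2^q-1$, and then
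\[
p'2^q-m=(p'-1)(2^q-1)\ge0,\qquad (p'+1)2^q-p'-q-m=p'(2^q-2)-q+1\ge0 .
\]
By Propositions~\ref{prop:large} and~\ref{prop:template}, $\orig{k}$ is an arbitrarily bad approximation of $\A_{2^q}$ on $\SP(m,p',q)$. Since $\A_k(P)\subseteq\A_{2^q}(P)$, the same holds for $\A_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:agg}}

For the negative part we use the following instances. Suppose that $k<2^q$. Partition $\{0,1\}^q$ into subcubes $C_1,\dots,C_{k+1}$ with distance functions $g_1,\dots,g_{k+1}$. For an even integer $M\ge2$, let
\begin{equation}\label{eq:PM}
P_M:=\bigl\{(x,y)\in\R_+\times\R^q_+\ \big|\ x\le1+M\sigma(y)+Mg_j(y)\ \ \forall j\in[k+1]\bigr\}.
\end{equation}
The coefficients of $y$ on the right lie in $\{0,M,2M\}$ and the constant terms are at least $1$, so $P_M\in\SP(k+1,1,q)$.

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
The case $k\ge m$ is trivial. Let $k\ge2^q$, and let $Q=P(\lambda^1,\dots,\lambda^\ell)$ for arbitrary multipliers. Every aggregation of the rows of $Q$ is an aggregation of the rows of $P$. So Propositions~\ref{prop:helly} and~\ref{prop:round} give
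\[
\A_k(P)\subseteq\A_k(Q)\subseteq Q^{MI}\subseteq(\min\{p,\ell\}+1)\,Q^I .
\]
Intersecting over all multipliers proves the stated inclusion.

Now let $k<\min\{m,2^q\}$, and consider \eqref{eq:PM} with the objective $x-M\sigma(y)$. By Observation~\ref{obs:cube}, the objective is at most $1$ on $P_M^I=\A_\ell(P_M)$. We show that
\[
z^*:=\Bigl(1+\tfrac{Mq}2+\tfrac M4,\ \tfrac12\one\Bigr)\in\A_k(P_M).
\]
This point has value $1+M/4$, so Remark~\ref{rem:pad} then completes the proof.

Take any $k$ multiplier vectors. Discard those that are zero, and scale the others to have sum $1$. Each has at most one entry larger than $\frac12$, so there is an index $j\in[k+1]$ with $\lambda_j\le\frac12$ for every one of these vectors $\lambda$. Pick $v\in C_j$. For each $\lambda$ we have $\sum_i\lambda_ig_i(v)\ge1-\lambda_j\ge\frac12$. Hence the integer point $(1+M\sigma(v)+\frac M2,\ v)$ satisfies all the aggregated rows. So does $(1+M\sigma(\one-v),\ \one-v)$, which lies in $P_M$. The midpoint of these two points is $z^*$.
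\end{proof}

\subsection{Proof of Theorem \ref{thm:mixed}}

A cover with $\ell$ functions needs only $\lceil\log_2\ell\rceil$ of the $y$-variables. The next template uses all remaining variables, of either sign, to split the aggregated rows into original rows.

\begin{proposition}\label{prop:split}
Let $2\le\ell\le2^q$ and $r=\lceil\log_2\ell\rceil$. Then there is an $\ell$-critical template on $\R^p\times\R^q$ with $(\ell-1)(n-r)+1$ rows.
\end{proposition}

\begin{proof}
Let $s:=q-r$ and write $y=(y',y'')\in\R^r\times\R^s$. Partition $\{0,1\}^r$ into subcubes $C_1,\dots,C_\ell$ with distance functions $g_1,\dots,g_\ell$. Number them so that $0\in C_\ell$ if $s\ge1$, and $0\notin C_\ell$ if $s=0$. Let $N\ge s$ be a large integer. For $j<\ell$, group $j$ consists of the $s+p=n-r$ rows
\begin{align}
\xi_1&\le Ng_j(y')+\sigma(y'')-s,\label{eq:r1}\\
\xi_1&\le Ng_j(y')+1-y''_i&&(i\in[s]),\label{eq:r2}\\
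\xi_i&\le Ng_j(y')&&(2\le i\le p).\label{eq:r3}
\end{align}
Group $\ell$ is the single row $\sigma(\xi)\le Ng_\ell(y')$. All right-hand sides are non-negative at $y=0$: this is clear if $s=0$, and otherwise $g_j(0)\ge1$ for all $j<\ell$. So the system is a template. Averaging the $s+1$ rows \eqref{eq:r1}--\eqref{eq:r2} and adding the rows \eqref{eq:r3} gives $\sigma(\xi)\le pNg_j(y')$. These $\ell-1$ inequalities and the row of group $\ell$ give (C1).

Below we list finitely many points $(\xi,y',y'')$ that have $y'\in\{0,1\}^r$ and do not depend on $N$. Take $N$ so large that each listed point with $y'\in C_j$ satisfies all rows outside group $j$. Fix $w\in C_\ell$. The points
\[
(0,v,\one)\quad(v\in\{0,1\}^r),\qquad(0,w,\one+e_i)\quad(i\in[s]),\qquad(e_i-e_{i+1},w,\one)\quad(i\in[p-1])
\]
satisfy the rows of their own group with equality, and they affinely span $H$. They are admissible, because $(w,\one)\ne0$ by our numbering.

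For $j<\ell$ and $v\in C_j$, the rows \eqref{eq:r1}, \eqref{eq:r2} and \eqref{eq:r3} have the witnesses
\[
(e_1,v,0),\qquad(e_1,v,(s+1)e_i),\qquad(e_i,v,\one),
\]
respectively. The row of group $\ell$ has the witness $(e_1,w,\one)$. Observation~\ref{obs:span} now gives (C2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
For part 1, if $k\ge\min\{m,h(p,q)\}$, then $\orig{k}(P)\subseteq(p+1)P^I\subseteq(p+1)\A_\ell(P)$ as in the proof of Theorem~\ref{thm:main}. Suppose that $k<\min\{m,h(p,q)\}$. If $k\ge2^q$, that proof shows that $\orig{k}$ is an arbitrarily bad approximation of $\A_{2^q}$, and hence of $\A_\ell$. If $k<2^q$, then $k<\ell$, and the claim follows from Theorem~\ref{thm:agg} and the inclusion $\A_k(P)\subseteq\orig{k}(P)$.

Part 2 follows from Propositions~\ref{prop:split} and~\ref{prop:template} and Remark~\ref{rem:pad}, since decreasing $k$ only enlarges $\orig{k}(P)$.

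For part 3, let $\lambda\in\R^m_+$. The linear program $\max\{\lambda(Ax-By)\mid(x,y)\in P\}$ is feasible and has value at most $\lambda b$. Its dual has $n$ constraints besides non-negativity, so it has an optimal solution with at most $n$ non-zero entries. Thus, on $\R^n_+$, each aggregated row is implied by at most $n$ original rows. Any $\ell$ aggregated rows are therefore implied by at most $\ell n\le k$ original rows, and so $\orig{k}(P)\subseteq P(\lambda^1,\dots,\lambda^\ell)^I$ for all multipliers.
\end{proof}

\end{document}
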